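\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Equilibrium Thresholds Are PPAD-Hard to Compute in an Overloaded M/M/1 Feedback Queue with Heterogeneous Discount Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the observable M/M/1 feedback queue without reneging, in which a service attempt succeeds with probability $q\in(0,1)$ and otherwise sends the customer to the back of the line. For identical customers with linear waiting costs or discounted rewards, the equilibrium joining threshold is essentially unique and can be found by a one-dimensional search. We show that both properties can fail when there are several types of customer.

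Our main theorem concerns discounted rewards in a queue whose potential arrival rate exceeds its capacity, by any margin. By adding types with small arrival rates and nearly equal discount rates, we make its equilibria reproduce those of any network of inhibitory switches, up to an arbitrarily small error in the switching points. Consequently, locating the thresholds of an exact equilibrium to within $1/20$ is PPAD-hard, and deciding whether a pure equilibrium exists is NP-hard.

Uniqueness fails even when customers differ only in their outside options. Under linear costs or any common discount rate, there are lightly loaded queues with $3n$ types and at least $2^n$ strict equilibria. Finally, with two discount rates and large arrival rates, the choice between two strict equilibria can decide which type receives almost all of the service.
\end{abstract}

\section{Introduction}

In the observable first-come-first-served queue of \citet{N69}, a customer's delay does not depend on anyone who arrives after her. She can therefore find her joining threshold from her own preferences alone. This remains so when rewards are discounted, as in \citet{CF01}, and when preferences vary across the population.

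When later arrivals can delay earlier ones, the thresholds have to be determined together. For processor sharing, \citet{AS98} proved that identical customers have a unique symmetric equilibrium. \citet{BOS00} obtained existence and uniqueness results for customers who differ in the mean delay that they tolerate. For the queue with Bernoulli feedback, \citet{CB05} established existence and uniqueness for identical customers, and \citet{BC13} extended existence to several types, with uniqueness for a single type only. \citet{FTW21} computed the equilibrium under linear waiting costs. \citet{TW25} did so for discounted rewards, and gave a numerical procedure for other functions of the sojourn time.

In these models, more joining by others can only lengthen a customer's stay. Such \emph{avoid the crowd} behavior is usually associated with a unique equilibrium \citep{HH03}. It is natural to ask whether the feedback queue still has a unique and computable equilibrium when customers do not all have the same payoff.

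We answer this question for the model of \citet{TW25} without reneging. Services take place at rate $\mu$, and each succeeds with probability $q\in(0,1)$. A customer who joins gives up an outside option $v$, and receives $e^{-\alpha W}$ after a sojourn of length $W$. Our only change is to allow finitely many types, each with its own $\alpha$ and $v$. Equilibria exist and consist of threshold strategies. For every $q\in(0,1)$, we prove the following.
\begin{enumerate}
\item Fix an arrival rate $\Lambda$ with $\rho=\Lambda/(\mu q)>1$, and any interval of discount rates inside $(0,\mu(\sqrt{\rho}-1))$. One type of rate $\Lambda$, together with types of arbitrarily small total rate, can simulate any finite network of inhibitory switches to any accuracy (Theorem~\ref{thm:network}). Hence it is NP-hard to decide whether a pure equilibrium exists (Corollary~\ref{cor:kernel}), and PPAD-hard to locate equilibrium thresholds to within $1/20$ (Theorem~\ref{thm:ppad}). The latter problem is thus at least as hard as finding a Nash equilibrium of an arbitrary two-player game \citep{CDT09}.
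\item With linear costs, or with any common discount rate, there are lightly loaded queues with $3n$ types and at least $2^n$ strict equilibria (Theorem~\ref{thm:common}). In particular, the uniqueness theorem of Brooms and Collins does not extend to several types.
\item With two discount rates and large arrival rates, a type can receive almost all of the service in one strict equilibrium and almost none in another (Theorem~\ref{thm:shares}).
\end{enumerate}

The first result rests on an estimate of how a customer's payoff responds to the joining rate at each queue length (Lemma~\ref{lem:key}). Up to bounded factors, her relative sensitivity to different queue lengths depends on her discount rate, and not on the position in which she joins. With suitable arrival rates, $\alpha$ therefore selects the one queue length that she reacts to, while $v$ selects the one at which her own decision is marginal. Each type then acts as a directed link between two queue lengths, and the links can be placed at will. The step from such networks to hardness follows the work on public goods games of \citet{BK07}, \citet{PP21} and \citet{DFHM22}.

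The added types in this construction have exponentially small arrival rates and marginal payoffs. Our hardness results concern the location of exact equilibria. They do not rule out efficient computation of strategies with small regret.

Section~\ref{sec:prelim} sets out the model and two basic lemmas. Section~\ref{sec:different} proves the simulation theorem, and Section~\ref{sec:hard} derives its computational consequences. Section~\ref{sec:common} treats a common discount rate and linear costs. Section~\ref{sec:shares} gives the example with two types.

\section{Background and Preliminaries}\label{sec:prelim}

We choose the time unit so that $\mu=1$, and write $r=1-q$ and $\beta=1/(1+\alpha)$. The customer at the head of the line is served. With probability $q$ she then departs, and with probability $r$ she moves to the back. Customers of type $e$ arrive in an independent Poisson stream of rate $\Lambda_e$, and have discount rate $\alpha_e>0$ and outside option $v_e>0$. An arriving customer sees the queue length and either balks, with payoff zero, or stays until she is served successfully. A strategy specifies a probability of joining in each position $j\ge1$. We use the real-valued thresholds of \citet{H96}.

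\begin{definition}[Threshold Strategy]
A customer with threshold $x\ge0$ joins in positions $j\le\lfloor x\rfloor$, joins in position $\lfloor x\rfloor+1$ with probability $x-\lfloor x\rfloor$, and balks otherwise.
\end{definition}

The strategies affect a tagged customer only through the \emph{profile} $\bl=(\lambda_k)_{k\ge1}$, where $\lambda_k$ is the total joining rate when $k$ customers are present. Let $W_{i,k}$ be her remaining sojourn time when she is in position $i$ out of $k$, and put
\[
f_{i,k}=\E\big(e^{-\alpha W_{i,k}}\big),\qquad u_j=f_{j,j},\qquad d_{i,k}=f_{i,k}-f_{i,k+1}.
\]
Conditioning on the first transition gives
\begin{equation}\label{eq:f}
(1+\alpha+\lambda_k)f_{i,k}=\lambda_kf_{i,k+1}+
\begin{cases}
q+ru_k, & i=1,\\
qf_{i-1,k-1}+rf_{i-1,k}, & i\ge2.
\end{cases}
\end{equation}
The payoff of type $e$ in position $j$ is $u_j(\bl)-v_e$, where $u_j$ is evaluated at $\alpha_e$.

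\begin{definition}[Equilibrium]
An equilibrium assigns a strategy to each type such that, in every position, a type joins if its payoff is positive and balks if its payoff is negative. It is pure if no type randomizes, and strict if none of these payoffs is zero.
\end{definition}

Requiring optimality in every position is the subgame perfection of \citet{HH02}.

A \emph{round} of the tagged customer lasts from the moment she takes the last position until the end of her next service attempt. A round that starts in position $j$ consists of exactly $j$ services. The first lemma is of the kind proved by \citet{BC13}, and our proof uses the freezing argument of \citet{TW25}.

\begin{lemma}\label{lem:coupling}
For bounded profiles, $W_{j,j}$ is stochastically nondecreasing in $\bl$. Moreover, $W_{j+1,j+1}$ stochastically dominates the sum of $W_{j,j}$ and an independent service time. Hence $u_j$ is nonincreasing in $\bl$, and
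\begin{equation}\label{eq:gap}
q\beta^j\le u_j\le\beta^j,\qquad u_{j+1}\le\beta u_j,\qquad u_j-u_{j+1}\ge q(1-\beta)\beta^j.
\end{equation}
\end{lemma}

\begin{proof}
Let queues $Q$ and $Q'$ have profiles $\bl\le\bl'$, and let their tagged customers start rounds in positions $j\le j'$. Freeze $Q$ while $Q'$ completes $j'-j$ services. Both customers are now in position $j$, and $Q'$ is at least as long as $Q$. From then on, use common service times and outcomes. Whenever the lengths are equal, let each arrival to $Q$ also be an arrival to $Q'$. The lengths remain ordered, so the two customers either depart together or start new rounds in ordered positions. Repeating the construction proves the first claim. If $j'=j+1$, the first frozen period is a service time independent of $Q$, which proves the second. The bounds on $u_j$ hold because the first round has $j$ services and is the last with probability $q$.
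\end{proof}

Let $G_j(i,k)$ be the expected discounted time that the tagged customer spends in state $(i,k)$ after joining in position $j$, and define
\begin{equation}\label{eq:M}
M_{j,k}=\sum_{i=1}^kG_j(i,k)\,d_{i,k}.
\end{equation}
The next lemma shows that $M_{j,k}=-\partial u_j/\partial\lambda_k$. We write $\|\cdot\|$ for the supremum norm.

\begin{lemma}\label{lem:perturb}
For bounded profiles $\bl$ and $\bl+h$, with $M$ evaluated at $\bl$,
\[
|u_j(\bl+h)-u_j(\bl)|\le\frac{\|h\|}{\alpha},\qquad
\Big|u_j(\bl+h)-u_j(\bl)+\sum_kM_{j,k}h_k\Big|\le\frac{2\|h\|^2}{\alpha^2}.
\]
\end{lemma}

\begin{proof}
Let $R$ be the $\alpha$-resolvent of the tagged customer's chain under $\bl$, so that $\|R\|\le1/\alpha$. Put $(Hg)_{i,k}=h_k(g_{i,k+1}-g_{i,k})$, and let $f'$ correspond to $\bl+h$. By \eqref{eq:f}, $f'-f=RHf'$. Since $0\le f'\le1$, we have $\|f'-f\|\le\|h\|/\alpha$. The second bound follows from $f'-f-RHf=RH(f'-f)$ and $\|H\|\le2\|h\|$.
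\end{proof}

By \eqref{eq:gap}, every best response is a threshold strategy, with a threshold that is bounded independently of $\bl$. Payoffs are continuous by Lemma~\ref{lem:perturb}, so an equilibrium exists by Kakutani's theorem.

\section{The Case Where Discount Rates Differ}\label{sec:different}

Throughout this section and the next, we fix parameters satisfying
\begin{equation}\label{eq:standing}
0<q<1,\qquad \Lambda>q,\qquad 0<\alpha_-<\alpha_+<\sqrt{\Lambda/q}-1.
\end{equation}
Discount rates in $[\alpha_-,\alpha_+]$ correspond to values of $\beta$ in an interval $[\beta_-,\beta_+]$ on which $\beta<1$ and $\Lambda\beta^2>q$. Let $\bl^N$ be the profile with $\lambda_k=\Lambda$ for $k<N$ and $\lambda_k=0$ for $k\ge N$.

\begin{lemma}\label{lem:key}
There are constants $c\in(0,1/2)$ and $C>1$, depending only on the parameters in \eqref{eq:standing}, with the following property. If $N\ge C$, $\beta\in[\beta_-,\beta_+]$, $(1-c)N\le j\le N$ and $(1-c)N\le k<N$, then at the profile $\bl^N$,
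\[
C^{-1}\beta^{j+N}\Big(\frac{q}{\Lambda\beta^2}\Big)^{N-k}\le M_{j,k}\le C\beta^{j+N}\Big(\frac{q}{\Lambda\beta^2}\Big)^{N-k}.
\]
\end{lemma}

\begin{proof}
Put
\[
\sigma=\frac{q}{\Lambda\beta},\qquad \kappa=\frac{r+q/\beta}{1+\Lambda\beta(1-\beta)}.
\]
Since $r+q/\beta=1+q(1-\beta)/\beta$ and $\Lambda\beta^2>q$, both $\sigma$ and $\kappa$ lie in a compact subset of $(0,1)$. All implied constants below depend only on the parameters in \eqref{eq:standing}.

\emph{Step 1: the cost of one more customer behind the tagged customer.} For $i\le k<N$, subtracting the equations \eqref{eq:f} at queue lengths $k$ and $k+1$ gives
\[
(\beta^{-1}+\Lambda)d_{i,k}=\Lambda\one_{\{k<N-1\}}d_{i,k+1}+
\begin{cases}
r(u_k-u_{k+1}), & i=1,\\
qd_{i-1,k-1}+rd_{i-1,k}, & i\ge2.
\end{cases}
\]
We claim that
\begin{equation}\label{eq:d}
0\le d_{i,k}\le\beta^{k+i}\kappa^{i-1},\qquad d_{1,k}\ge\frac{rq(1-\beta)}{\beta^{-1}+\Lambda}\,\beta^k.
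\end{equation}
Use induction on $i$ and, for each $i$, downward induction on $k$. The lower bounds follow from \eqref{eq:gap}. For $i=1$, the right side of the recursion is at most $\Lambda\beta^{k+2}+\beta^k\le(\beta^{-1}+\Lambda)\beta^{k+1}$. For $i\ge2$, it is at most
\[
\beta^{k+i}\kappa^{i-1}\Big(\Lambda\beta+\frac{r+q/\beta}{\beta\kappa}\Big)=\beta^{k+i}\kappa^{i-1}(\beta^{-1}+\Lambda).
\]

\emph{Step 2: decomposition at the end of the first round.} Discounting multiplies the service time density $e^{-s}$ by $e^{-\alpha s}$, which gives $\beta$ times the exponential density with mean $\beta$. Let $A_1,A_2,\dots$ be independent copies of the number of points of a rate $\Lambda$ Poisson process in such an exponential time, so that
\[
\E z^{A_t}=\frac1{1+\Lambda\beta(1-z)}.
\]
Let $B_1,B_2,\dots$ be independent Bernoulli variables with mean $q$, independent of the $A_t$, and define
\[
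D_1=(N-j-A_1)^+,\qquad D_{t+1}=(D_t+B_t-A_{t+1})^+.
\]
For $t\le j$, the discounted probability that the queue length is $k$ just before the $t$th service completion is $\beta^t\Prob(D_t=N-k)$. As the service rate is one, this is also the expected discounted time spent at length $k$ during that service. During that service, the tagged customer is in position $j-t+1$. Therefore, for $1\le j\le N$,
\begin{equation}\label{eq:renewal}
M_{j,k}=\sum_{i=1}^{\min(j,k)}\beta^{j-i+1}\Prob(D_{j-i+1}=N-k)\,d_{i,k}+r\beta^j\,\E M_{N-D_j,k}.
\end{equation}
By \eqref{eq:d}, the sum is at most $\beta^{j+k}/(1-\kappa)$. Taking the maximum over $j\le N$ gives $\max_jM_{j,k}=O(\beta^k)$. Substituting this back into \eqref{eq:renewal} gives
\begin{equation}\label{eq:crude}
0\le M_{j,k}=O(\beta^{j+k}),\qquad 1\le j\le N.
\end{equation}

\emph{Step 3: the joining position is forgotten.} Let $(S_t)$ be a random walk with $S_0=0$ and increments distributed as $B_1-A_2$, independent of $D_1$. Direct calculation shows that
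\[
\E\beta^{-S_1}=\kappa,\qquad \E\sigma^{-S_1}=1.
\]
The walk drifts to $-\infty$ and its increments are at most one. Optional stopping of $\sigma^{-S_t}$ thus gives $\Prob(\sup_sS_s=h)=(1-\sigma)\sigma^h$ for integers $h\ge0$.

Unfolding the recursion and reversing the increments shows that $D_{t+1}$ is distributed as
\[
\max(S_0,\dots,S_{t-1},D_1+S_t).
\]
This maximum equals $\sup_sS_s$ unless $D_1+S_s>0$ for some $s\ge t$. Since $D_1\le N-j$, Markov's inequality gives $\Prob(D_1+S_s>0)\le\beta^{j-N}\kappa^s$. Summing over $s$ yields the first of the estimates
\begin{equation}\label{eq:mix}
\Prob(D_{t+1}=h)=(1-\sigma)\sigma^h+O(\beta^{j-N}\kappa^t),\qquad \E\beta^{-D_{t+1}}=O(\beta^{j-N}).
\end{equation}
The second follows from $\E\beta^{-D_{t+1}}\le\beta^{j-N}\sum_s\E\beta^{-S_s}$.

\emph{Step 4: conclusion.} Inserting \eqref{eq:d}, \eqref{eq:crude} and \eqref{eq:mix} into \eqref{eq:renewal}, we obtain
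\[
\frac{M_{j,k}}{\beta^{j+k}\sigma^{N-k}}=(1-\sigma)\sum_{i=1}^{\min(j,k)}\beta^{1-i-k}d_{i,k}
+O\Big(\sigma^{k-N}\big(j\beta^{j-N}\kappa^{j}+\beta^j\big)\Big).
\]
By \eqref{eq:d}, the first term lies between two positive constants. For the stated $j$ and $k$, the error is $O\big(\sigma^{-cN}(N\beta^{-cN}\kappa^{N/2}+\beta^{N/2})\big)$. If $c$ is small enough, this tends to zero uniformly as $N\to\infty$. Finally, $\beta^{j+k}\sigma^{N-k}=\beta^{j+N}(q/(\Lambda\beta^2))^{N-k}$.
\end{proof}

The joining position enters Lemma~\ref{lem:key} only through the factor $\beta^j$, whereas the geometric rate in $k$ varies with $\beta$. We use these two facts to build networks.

\begin{definition}[Inhibitory Network]
An inhibitory network has nodes $1,\dots,n$ and a finite nonempty set $\mathcal E$ of arcs. Arc $e$ has a source $s_e$, a target $a_e$, a weight $w_e>0$ and a cutoff $\theta_e>0$. Given activities $p\in[0,1]^{\mathcal E}$, the input to node $a$ is
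\[
y_a(p)=\sum_{e:\,a_e=a}w_ep_e.
\]
\end{definition}

We think of arc $e$ as a switch that is on when the input to its source is below $\theta_e$, and off when that input is above $\theta_e$.

\begin{theorem}\label{thm:network}
Assume \eqref{eq:standing}. For every inhibitory network and every $\varepsilon\in(0,1)$, there is a population with the following properties.
\begin{enumerate}
\item[(a)] It consists of a type $0$ with arrival rate $\Lambda$, and one type for each arc. The arc types have total arrival rate at most $\varepsilon$. All discount rates lie in $[\alpha_-,\alpha_+]$.
\item[(b)] There are integers $N,k_1,\dots,k_n$ and continuous functions $\varphi_e$ on $[0,1]^{\mathcal E}$, with
\begin{equation}\label{eq:phi}
\big|\varphi_e(p)-\big(\theta_e-y_{s_e}(p)\big)\big|\le\varepsilon,
\end{equation}
such that the equilibria are exactly the following. Type $0$ uses threshold $N$ and type $e$ uses threshold $k_{a_e}+p_e$, where $p\in[0,1]^{\mathcal E}$ satisfies
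\begin{equation}\label{eq:switch}
p_e=1\ \text{ if }\varphi_e(p)>0,\qquad p_e=0\ \text{ if }\varphi_e(p)<0.
\end{equation}
Such an equilibrium is strict if no $\varphi_e(p)$ is zero.
\item[(c)] For fixed rational parameters in \eqref{eq:standing}, the population and the integers in (b) can be computed in polynomial time from a rational network and a rational $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The nodes.} Let $c$ and $C$ be as in Lemma~\ref{lem:key}. Put $w=1+\sum_ew_e$ and $\omega=1-(1-\beta_-/\beta_+)/n$. Take the least integers $m$ and $N$ such that
\[
\tau:=\omega^m\le\frac{\varepsilon}{2C^2w},\qquad N\ge\max(C,mn/c).
\]
To node $a$ we attach a queue length, a discount factor and a rate:
\[
k_a=N-ma,\qquad \beta_a=\beta_+\omega^a,\qquad \eta_a=\eta\,\Big(\frac{\Lambda\beta_+^2}{q}\Big)^{ma}\tau^{a^2}.
\]
The number $\eta>0$ is chosen below. Bernoulli's inequality shows that $\beta_a\in[\beta_-,\beta_+]$.

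\emph{The arcs.} Give type $e$ the discount factor $\beta_{s_e}$ and the arrival rate $w_e\eta_{a_e}$. Let $\bar\eta$ be the sum of these rates. Put $j_e=k_{a_e}+1$ and
\[
L_{e,a}=\eta_aM_{j_e,k_a},\qquad L_e=L_{e,s_e},
\]
where $M$ is evaluated at $\bl^N$ with the discount factor of type $e$. Write $s=s_e$. By Lemma~\ref{lem:key}, $L_{e,a}$ is within a factor $C$ of
\[
\eta\,\beta_s^{j_e+N}\tau^{a^2-2as}=\eta\,\beta_s^{j_e+N}\tau^{-s^2}\tau^{(a-s)^2}.
\]
Hence $L_e>0$ and
\begin{equation}\label{eq:select}
0<\frac{L_{e,a}}{L_e}\le C^2\tau\le\frac{\varepsilon}{2w}\qquad\text{for }a\ne s_e.
\end{equation}

\emph{The outside options.} Let $\delta=q(1-\beta_+)\beta_-^N$. By \eqref{eq:gap}, $u_j-u_{j+1}\ge\delta$ for all $j\le N$, all profiles and all $\beta\in[\beta_-,\beta_+]$. Since $\bar\eta$ and $L_e$ are proportional to $\eta$, we can choose $\eta$ so small that, for all $e$,
\begin{equation}\label{eq:eta}
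\bar\eta\le\varepsilon,\qquad \frac{\bar\eta}{\alpha_-}\le\frac\delta4,\qquad \theta_eL_e\le\frac\delta4,\qquad \frac{4\bar\eta^2}{\alpha_-^2L_e}\le\frac\varepsilon2.
\end{equation}
Let $\bl(p)$ be the profile when type $0$ uses threshold $N$ and each type $e$ uses threshold $k_{a_e}+p_e$. Give type $0$ the discount factor $\beta_+$, and set
\[
v_0=u_N(\bl^N)-\frac\delta2,\qquad v_e=u_{j_e}(\bl(0))-\theta_eL_e,\qquad \varphi_e(p)=\frac{u_{j_e}(\bl(p))-v_e}{L_e}.
\]
Each expression uses the discount factor of the type concerned. The outside options are positive because $u_j\ge\delta$ for $j\le N$. This gives (a).

The profiles $\bl(p)$ and $\bl(0)$ are within $\bar\eta$ of $\bl^N$. Their difference is $\eta_ay_a(p)$ at queue length $k_a$, and is zero elsewhere. Applying Lemma~\ref{lem:perturb} to each of them gives
\[
\Big|\varphi_e(p)-\theta_e+\sum_a\frac{L_{e,a}}{L_e}\,y_a(p)\Big|\le\frac{4\bar\eta^2}{\alpha_-^2L_e}\le\frac\varepsilon2.
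\]
Together with \eqref{eq:select} and $\sum_ay_a(p)\le w$, this proves \eqref{eq:phi}.

\emph{The equilibria.} Let type $0$ use threshold $x_0$, let the other types use any strategies, and let $\bl$ be the resulting profile. We apply Lemmas~\ref{lem:coupling} and~\ref{lem:perturb}.
\begin{itemize}
\item If $x_0\le N$, then $\bl\le\bl^N+\bar\eta$ in every coordinate. Hence $u_N(\bl)\ge u_N(\bl^N)-\delta/4>v_0$.
\item If $x_0\ge N$, then $\bl\ge\bl^N$. Hence $u_{N+1}(\bl)\le u_N(\bl^N)-\delta<v_0$.
\end{itemize}
Thus type $0$ is best responding if and only if $x_0=N$, and its preferences are then strict. In that case $\|\bl-\bl(0)\|\le\bar\eta$, so \eqref{eq:eta} gives $|u_{j_e}(\bl)-v_e|\le\delta/2$. Type $e$ therefore strictly prefers to join in all positions below $j_e$, and to balk in all positions above $j_e$. Only its decision in position $j_e$ remains. Its payoff there is $L_e\varphi_e(p)$, which proves (b).

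For (c), note that $m=O(n\log(2w/\varepsilon))$ and $N=O(mn)$. The numbers $\beta_a$ and $\eta_a/\eta$ are rationals of polynomial length. The required values of $u$ and $M$ solve rational linear systems with $O(N^2)$ unknowns. Finally, each condition in \eqref{eq:eta} is an explicit rational upper bound on $\eta$, and we take the smallest of these bounds.
\end{proof}

\section{The Difficulty of Computing an Equilibrium}\label{sec:hard}

Fix rational parameters satisfying \eqref{eq:standing}. An \emph{instance} is a finite list of types with rational $(\Lambda_e,\alpha_e,v_e)$, with discount rates in $[\alpha_-,\alpha_+]$, in which one type has arrival rate $\Lambda$.

A \emph{kernel} of a directed graph is a set $\mathcal K$ of nodes such that $a\in\mathcal K$ if and only if no arc leads from $\mathcal K$ to $a$. Deciding whether a directed graph has a kernel is NP-complete \citep{C73}.

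\begin{corollary}\label{cor:kernel}
From a directed graph with at least one arc, we can compute in polynomial time an instance whose pure equilibria are all strict and are in bijection with the kernels of the graph. Hence deciding whether an instance has a pure equilibrium is NP-hard.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:network} with $w_e=1$, $\theta_e=1/2$ and $\varepsilon=1/4$. For $p\in\{0,1\}^{\mathcal E}$, the inputs are integers. So no $\varphi_e(p)$ is zero, and \eqref{eq:switch} says that $p_e=1$ exactly when $y_{s_e}(p)=0$. If this holds, then $\{a:y_a(p)=0\}$ is a kernel. The inverse map sends a kernel $\mathcal K$ to $p_e=\one_{\{s_e\in\mathcal K\}}$.
\end{proof}

For equilibria that may be mixed, we use the problem \textsc{Pure-Circuit}. Its input is a set of nodes and a set of gates, such that each node is an output of exactly one gate. The task is to label the nodes with $0$, $1$ or $\bot$ so that the following constraints hold.
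\begin{itemize}
\item A \textsc{nand} gate has two inputs and one output. If both inputs are $1$, then the output is $0$. If either input is $0$, then the output is $1$.
\item A \textsc{purify} gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, then both outputs equal it.
\end{itemize}
This problem is PPAD-complete \citep[Corollary~2.2]{DFHM22}.

\begin{theorem}\label{thm:ppad}
For any fixed rational parameters satisfying \eqref{eq:standing}, the following problem is PPAD-hard: given an instance, find a vector that is within $1/20$, in every coordinate, of the threshold vector of some equilibrium.
\end{theorem}

\begin{proof}
Given a circuit, we form a network on its nodes with all weights equal to one.
\begin{itemize}
\item For a \textsc{nand} gate, add an arc with cutoff $1/2$ from each input to the output.
\item For a \textsc{purify} gate with input $a$ and outputs $b_1,b_2$, add new nodes $b_1',b_2'$. Add an arc $a\to b_1'$ with cutoff $1/3$, an arc $a\to b_2'$ with cutoff $2/3$, and arcs $b_1'\to b_1$ and $b_2'\to b_2$ with cutoff $1/2$.
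\end{itemize}
Apply Theorem~\ref{thm:network} with $\varepsilon=1/10$. Each node has at most two incoming arcs. From approximate thresholds, we therefore obtain numbers $\hat y_a$ within $1/10$ of the inputs $y_a$ at an equilibrium $p$. Label node $a$ with $0$ if $\hat y_a\le1/10$, with $1$ if $\hat y_a\ge9/10$, and with $\bot$ otherwise.

A node labelled $0$ has $y_a\le1/5<1/3-\varepsilon$, so all its outgoing arcs have activity one. A node labelled $1$ has $y_a\ge4/5>2/3+\varepsilon$, so all its outgoing arcs have activity zero. Also, a node is labelled $0$ if all its incoming arcs have activity zero, and is labelled $1$ if one of them has activity one. These facts verify the \textsc{nand} gates. They also show that a node with a single incoming arc negates any Boolean label of the source of that arc. Hence each \textsc{purify} gate copies a Boolean input.

Finally, consider a \textsc{purify} gate with any input. If $y_a\le1/2$, then the arc $a\to b_2'$ has activity one, so $b_2$ is labelled $0$. If $y_a>1/2$, then the arc $a\to b_1'$ has activity zero, so $b_1$ is labelled $1$. The labels therefore solve the circuit.
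\end{proof}

Feedback is essential here. When $q=1$, we have $u_j=\beta^j$ for every profile, so each type finds its threshold separately. Theorem~\ref{thm:ppad} holds however small the probability of failure is.

\section{The Case Where Customers Share a Discount Rate}\label{sec:common}

We now drop \eqref{eq:standing} and give all types the same $\alpha\ge0$. The value $\alpha=0$ stands for linear costs. In that case we put $\beta=1$ and $f_{i,k}=-\E W_{i,k}$, and $-v_e$ is the reward for service. Only the constant terms in \eqref{eq:f} change, and Lemma~\ref{lem:coupling} gives $u_j-u_{j+1}\ge1$.

For profiles supported on a fixed finite set, $u_j$ is determined by a finite nonsingular linear system, and so is smooth in $\bl$. In this section, $M_{j,k}=-\partial u_j/\partial\lambda_k$ is evaluated at $\bl=0$. Without arrivals the queue never grows, so $M_{j,k}=0$ for $k>j$.

The decision to join in position $j$ changes $\lambda_{j-1}$. The next lemma gives a joint change at three consecutive positions which raises the payoff where there is more joining, and lowers it where there is less.

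\begin{lemma}\label{lem:reverse}
Let $0<q<1$ and $\alpha\ge0$. For every sufficiently large $l$, there is a vector $\xi\in\mathbb R^3$ such that
\begin{equation}\label{eq:reverse}
\xi_i\sum_{i'=1}^3M_{l+i,\,l+i'-1}\,\xi_{i'}<0,\qquad i=1,2,3.
\end{equation}
\end{lemma}

\begin{proof}
Put $b=r\beta$. Let $K$ be the number of attempts that a customer needs, and let $\psi_m=\E\beta^{\min(K,m)}$. Then $\psi_{m+1}=q\beta+b\psi_m\le\psi_m$. Suppose that the tagged customer needs $m+1$ attempts. Each customer ahead of her is then served $\min(K,m+1)$ times during her stay, and each customer behind her $\min(K,m)$ times, with independent copies of $K$. Thus
\begin{equation}\label{eq:d0}
d_{i,k}=\sum_{m\ge1}\gamma_m\psi_{m+1}^{i-1}\psi_m^{k-i},
\end{equation}
where $\gamma_m=qr^m\beta^{m+1}(1-\psi_m)$ if $\alpha>0$, and $\gamma_m=qr^m\E\min(K,m)$ if $\alpha=0$. In both cases $\gamma_m>0$.

Let $F^l_{i,k}=-\partial f_{i,k}/\partial\lambda_l$ at $\bl=0$. This vanishes for $k<l$, and $M_{j,l}=F^l_{j,j}$. Differentiating \eqref{eq:f} gives
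\begin{equation}\label{eq:F}
F^l_{i,k}=\beta d_{i,k}\one_{\{k=l\}}+
\begin{cases}
bF^l_{k,k}, & i=1,\\
q\beta F^l_{i-1,k-1}+bF^l_{i-1,k}, & i\ge2.
\end{cases}
\end{equation}
Taking $k=l$, we find that $(1-b^l)M_{l,l}=\beta\sum_{s=0}^{l-1}b^sd_{l-s,l}$. Summing the geometric series arising from \eqref{eq:d0} gives
\begin{equation}\label{eq:Mll}
0<qM_{l,l}=\sum_{m\ge1}\gamma_m\frac{\psi_{m+1}^l-(b\psi_m)^l}{1-b^l}\le\sum_{m\ge1}\gamma_m\psi_m^l=d_{1,l+1}.
\end{equation}
Since $x^{l+1}-z^{l+1}\le2(x^l-z^l)$ for $0\le z\le x\le1$, this formula also gives
\begin{equation}\label{eq:double}
M_{l+1,l+1}\le2M_{l,l}.
\end{equation}

Now let $\Delta_{i,k}=F^{l+1}_{i,k}-F^l_{i,k}$, and write $\Delta_j=\Delta_{j,j}=M_{j,l+1}-M_{j,l}$. For $1\le i\le l+1$, put $\chi_i=d_{i,l+1}-qF^l_{i-1,l}$, where $F^l_{0,l}$ means $M_{l,l}$. Then $\chi_1\ge0$ by \eqref{eq:Mll}. For $i\ge2$, we have
\[
d_{i,l+1}=q\beta d_{i-1,l}+bd_{i-1,l+1},\qquad F^l_{i-1,l}=\beta d_{i-1,l}+bF^l_{i-2,l},
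\]
so $\chi_i=b\chi_{i-1}$. Equation \eqref{eq:F} also gives $\Delta_{i,l+1}=\beta\chi_i+b\Delta_{i-1,l+1}$ for $i\ge2$. Hence
\[
\Delta_{i,l+1}=b^{i-1}h_i,\qquad\text{where }h_i=h_1+(i-1)\beta\chi_1.
\]
The equation for $i=1$ reads $(1-b^{l+1})h_1=\beta d_{1,l+1}+lb^{l+1}\beta\chi_1$. So $h_1>0$, and $\Delta_{l+1}>0$ for every $l\ge1$. Applying this with $l+2$ in place of $l$, and using \eqref{eq:double}, we obtain
\begin{equation}\label{eq:ratio}
M_{l+3,l+2}<M_{l+3,l+3}\le2M_{l+2,l+2}.
\end{equation}

For $k\ge l+2$, iterating \eqref{eq:F} gives
\[
\Delta_{i,k}=b^i\Delta_k+q\beta\sum_{i'=1}^{i-1}b^{i-1-i'}\Delta_{i',k-1}.
\]
Using this for $k=l+2$ and then for $k=l+3$, we find that
\[
\Delta_{l+2}=\frac{q\beta b^l}{1-b^{l+2}}\sum_{i=1}^{l+1}h_i>0,\qquad
\Delta_{l+3}\ge(q\beta)^2b^l\sum_{i=1}^{l+1}(l+2-i)h_i.
\]
The average of $l+2-i$ is $(l+2)/2$ under constant weights, and $(l+2)/3$ under the weights $i-1$. As $h_i$ is a nonnegative combination of these weights,
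\[
\Delta_{l+3}/\Delta_{l+2}\ge q\beta(1-b^{l+2})(l+2)/3,
\]
which exceeds $4$ for large $l$.

For such $l$, take $\xi=(1,\,-1,\,2\Delta_{l+2}/M_{l+2,l+2})$. The sums in \eqref{eq:reverse} for $i=1$ and $i=2$ are $-\Delta_{l+1}<0$ and $\Delta_{l+2}>0$. By \eqref{eq:ratio}, the sum for $i=3$ is at most $-\Delta_{l+3}+4\Delta_{l+2}<0$.
\end{proof}

\begin{theorem}\label{thm:common}
Let $0<q<1$ and $n\ge1$. Suppose that all customers have linear costs, or that all have the same discount rate $\alpha>0$. Then there are populations of $3n$ types, with arbitrarily small total arrival rate, that have at least $2^n$ strict equilibria.
\end{theorem}

\begin{proof}
Choose large integers $l_1,\dots,l_n$ with $l_{t+1}\ge l_t+4$, and let $\xi^1,\dots,\xi^n$ be the corresponding vectors from Lemma~\ref{lem:reverse}. Fix $2>\nu_1>\dots>\nu_n\ge1$. For $t\le n$ and $i\le3$, give type $(t,i)$ the arrival rate $\eta^{\nu_t}|\xi^t_i|$, where $\eta>0$ is small. Let $\bar\bl$ be the profile when each type $(t,i)$ uses threshold $l_t+i-1/2$, and set $v_{t,i}=u_{l_t+i}(\bar\bl)$.

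For $s\in\{-1,1\}^n$, let type $(t,i)$ use threshold $l_t+i$ if $s_t\xi^t_i>0$, and threshold $l_t+i-1$ otherwise. The resulting profile $\bl^s$ differs from $\bar\bl$ by $s_t\eta^{\nu_t}\xi^t_i/2$ at queue length $l_t+i-1$. Both profiles are $O(\eta)$, so Taylor's theorem at $\bl=0$ gives
\[
u_{l_t+i}(\bl^s)-v_{t,i}=-\frac12s_t\eta^{\nu_t}\sum_{i'=1}^3M_{l_t+i,\,l_t+i'-1}\,\xi^t_{i'}+o(\eta^{\nu_t}).
\]
Indeed, triples with $t'<t$ contribute $O(\eta^{\nu_{t'}})$, triples with $t'>t$ contribute nothing at first order because $l_{t'}>l_t+3$, and the remainder is $O(\eta^2)$.

By \eqref{eq:reverse}, this payoff has the sign of $s_t\xi^t_i$ for small $\eta$. The prescribed action in position $l_t+i$ is therefore strictly optimal. The payoff tends to zero with $\eta$, while the gaps to the neighboring positions are bounded below by Lemma~\ref{lem:coupling}. So the actions in all other positions are strictly optimal as well.
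\end{proof}

The thresholds need not be large. For linear costs with $q=1/2$ and $l=1$, equation \eqref{eq:F} gives
\[
\big(M_{1+i,\,i'}\big)_{i,i'=1}^3=\frac4{315}
\begin{pmatrix}70&105&0\\50&90&105\\38&74&98\end{pmatrix}.
\]
This matrix sends $\xi=(30,-21,4)$ to a positive multiple of $(-105,30,-22)$, so \eqref{eq:reverse} holds. With arrival rates $30\eta$, $21\eta$ and $4\eta$ for small $\eta$, and rewards chosen as in the proof, the threshold vectors $(2,2,4)$ and $(1,3,3)$ are both strict equilibria.

\section{The Effect of the Equilibrium on Who Is Served}\label{sec:shares}

The equilibria constructed so far differ only in the behavior of types with small arrival rates. Our last result shows that the difference between two equilibria can also be large.

\begin{theorem}\label{thm:shares}
For every $q\in(0,1)$ and $\varepsilon>0$, there is a population of two types $A$ and $B$, with different discount rates, that has two strict equilibria with the following property. The long-run fraction of served customers who are of type $A$ is greater than $1-\varepsilon$ in the first, and less than $\varepsilon$ in the second.
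\end{theorem}

\begin{proof}
In regime I, both types use threshold $2$. In regime II, type $A$ uses threshold $0$ or $1$, and type $B$ uses threshold $3$. The profiles are $(\Lambda_A+\Lambda_B,0,0,\dots)$ and $(\Lambda_B,\Lambda_B,0,\dots)$, respectively. We choose $\Lambda_A$ last, noting that the second profile does not depend on it.

Give type $A$ any discount factor $a\in(0,1)$, and consider a customer of this type who joins in position $2$. As $\Lambda_A\to\infty$ in regime I, her later rounds start in position $2$ with probability tending to one. As $\Lambda_B\to\infty$ in regime II, they start in position $3$. In these limits,
\[
u_2^{\rm I}\to U:=\frac{qa^2}{1-ra^2},\qquad u_2^{\rm II}\to\frac{qa^2}{1-ra^3}<U.
\]
Fix $\Lambda_B$ so large that $u_2^{\rm II}<U$ and $(q/\Lambda_B)^2<\varepsilon$. Choose $v_A\ne u_1^{\rm II}$ with $\max(u_2^{\rm II},aU)<v_A<U$. The strict best response of type $A$ in regime II is then threshold $0$ or $1$, and we assign it that threshold. For large $\Lambda_A$, we have $u_2^{\rm I}>v_A>au_2^{\rm I}\ge u_3^{\rm I}$, as regime I requires.

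Give type $B$ a discount factor $\beta<\min(q,a)$ so small that $q^3(\beta^{-1}+\Lambda_B)^{-3}>\beta^4$. Consider a customer of this type who joins in position $3$ in regime II. She may succeed at her first attempt. Alternatively, the two customers ahead may succeed, she may fail before anyone else joins, and she may then succeed. These two events give
\[
u_3^{\rm II}\ge q\beta^3+\frac{q^3r\beta}{(\beta^{-1}+\Lambda_B)^3}>q\beta^3+r\beta^5.
\]
Choose $v_B$ with $q\beta^3+r\beta^5<v_B<u_3^{\rm II}$. Since $u_4^{\rm II}\le\beta^4<v_B$, threshold $3$ is the strict best response in regime II. In regime I, her second round, if there is one, starts in position at least $2$ with probability tending to one. Hence
\[
\limsup_{\Lambda_A\to\infty}u_3^{\rm I}\le q\beta^3+r\beta^5<v_B.
\]
Also $u_2^{\rm I}\ge q\beta^2>\beta^3>v_B$. Both regimes are thus strict equilibria for large $\Lambda_A$.

In regime I, the fraction of type $A$ is $\Lambda_A/(\Lambda_A+\Lambda_B)$, which exceeds $1-\varepsilon$ for large $\Lambda_A$. In regime II, type $A$ joins only an empty system, if at all. Let $\pi$ be the stationary distribution of the queue length. By flow balance, the fraction of admitted customers who find the system empty is $\pi_1/(\pi_1+\pi_2+\pi_3)\le(q/\Lambda_B)^2<\varepsilon$.
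\end{proof}

We have not determined whether two types with a common discount rate can have several strict equilibria, or whether Theorem~\ref{thm:ppad} extends to queues whose total arrival rate is below capacity.

\begin{thebibliography}{99}

\bibitem[Altman and Shimkin(1998)]{AS98}
Altman, E. and Shimkin, N. (1998). Individual equilibrium and learning in processor sharing systems. \emph{Operations Research} 46, 776--784.

\bibitem[Ben-Shahar, Orda and Shimkin(2000)]{BOS00}
Ben-Shahar, I., Orda, A. and Shimkin, N. (2000). Dynamic service sharing with heterogeneous preferences. \emph{Queueing Systems} 35, 83--103.

\bibitem[Bramoull\'e and Kranton(2007)]{BK07}
Bramoull\'e, Y. and Kranton, R. (2007). Public goods in networks. \emph{Journal of Economic Theory} 135, 478--494.

\bibitem[Brooms and Collins(2013)]{BC13}
Brooms, A. C. and Collins, E. J. (2013). Stochastic order results and equilibrium joining rules for the Bernoulli feedback queue. Working paper, Birkbeck, University of London.

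\bibitem[Chen and Frank(2001)]{CF01}
Chen, H. and Frank, M. Z. (2001). State dependent pricing with a queue. \emph{IIE Transactions} 33, 847--860.

\bibitem[Chen, Deng and Teng(2009)]{CDT09}
Chen, X., Deng, X. and Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM} 56(3), Article 14.

\bibitem[Chv\'atal(1973)]{C73}
Chv\'atal, V. (1973). On the computational complexity of finding a kernel. Report CRM-300, Universit\'e de Montr\'eal.

\bibitem[Collins and Brooms(2005)]{CB05}
Collins, E. J. and Brooms, A. C. (2005). The Bernoulli feedback queue with balking: stochastic order results and equilibrium joining rules. Working paper, Birkbeck, University of London.

\bibitem[Deligkas et al.(2022)]{DFHM22}
Deligkas, A., Fearnley, J., Hollender, A. and Melissourgos, T. (2022). Pure-Circuit: strong inapproximability for PPAD. \emph{Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science}. arXiv:2209.15149.

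\bibitem[Fackrell, Taylor and Wang(2021)]{FTW21}
Fackrell, M., Taylor, P. and Wang, J. (2021). Strategic customer behavior in an M/M/1 feedback queue. \emph{Queueing Systems} 97, 223--259.

\bibitem[Hassin(1996)]{H96}
Hassin, R. (1996). On the advantage of being the first server. \emph{Management Science} 42, 618--623.

\bibitem[Hassin and Haviv(2002)]{HH02}
Hassin, R. and Haviv, M. (2002). Nash equilibrium and subgame perfection in observable queues. \emph{Annals of Operations Research} 113, 15--26.

\bibitem[Hassin and Haviv(2003)]{HH03}
Hassin, R. and Haviv, M. (2003). \emph{To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems}. Kluwer.

\bibitem[Naor(1969)]{N69}
Naor, P. (1969). The regulation of queue size by levying tolls. \emph{Econometrica} 37, 15--24.

\bibitem[Papadimitriou and Peng(2021)]{PP21}
Papadimitriou, C. and Peng, B. (2021). Public goods games in directed networks. \emph{Proceedings of the 22nd ACM Conference on Economics and Computation}.

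\bibitem[Taylor and Wang(2025)]{TW25}
Taylor, P. and Wang, J. (2025). Strategic customer behavior in an M/M/1 feedback queue with general payoffs. arXiv:2507.11263.

\end{thebibliography}

\end{document}
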